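# Easy Data without Independence: Polynomial-Time ICA for Harmonically Related Tones in a Band

Claude

*Autonomous unpublished manuscript*

## Abstract

Independent component analysis (ICA) is often demonstrated on periodic signals, and its success is explained by the near independence of their empirical distribution. That explanation is unavailable when the frequencies are harmonically related, as in a major triad. We show that such data can nevertheless be easy. Consider $d$ tones below half the Nyquist frequency, with arbitrary phases and frequencies at least $\Delta$ apart. Assume that no frequency is within $\Delta$ of a sum of three of them, which is automatic inside an octave. We give a polynomial-time algorithm that recovers an invertible mixing matrix from the second and fourth moments alone, without using the order of the samples. If the moments of the sources match those of the tones to within an inverse polynomial in $d$ and $1/\Delta$, the error is linear in the mismatch and polynomial in $d$. In contrast, for equally spaced tones, exponentially small noise can move the global minimizer of the kurtosis away from every source.

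## 1 Introduction

In Independent Component Analysis (ICA) one observes $x(t)=As(t)\in\mathbb R^d$ for $t=1,\dots,T$ and tries to recover the nonsingular matrix $A$. Huang et al. [2015a,b] asked why ICA algorithms succeed on deterministic, periodic sources. Their answer is that the *empirical distribution* of the sources can be close to a product distribution. They bound the reconstruction error in terms of the mismatch between the moments of the two distributions.

Now let the sources be the notes of a major triad,
$$s_1=\sqrt2\cos 4\theta t,\qquad s_2=\sqrt2\cos 5\theta t,\qquad s_3=\sqrt2\cos 6\theta t .$$
Since $4+6=5+5$, the time average of $s_1s_2^2s_3$ tends to $1/2$ for small $\theta$. Under every zero-mean product distribution this moment is $0$. The mismatch therefore persists however long we listen. A bank of $d$ equally spaced tones has order $d^3$ such relations. Are these data hard for ICA, or is independence the wrong explanation of what makes tones easy?

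Of course, a Fourier transform separates tones. But ICA algorithms, like the theory above, see only the empirical distribution, and would behave identically if the samples were shuffled. The question is whether this information, and in fact its first four moments, determines $A$ in a way that is both stable and efficiently computable.

We show that it does, for arbitrary phases and arbitrarily many relations of the form $\omega_a+\omega_b=\omega_j+\omega_k$. Near-relations need no Diophantine condition. The only relations we exclude are those of the form $\omega_a+\omega_b+\omega_j\approx\omega_k$, which cannot occur in a band narrower than $1:3$.

The usual kurtosis criterion is not enough, because it can hardly distinguish a tone from a frequency-modulated signal. We use instead a test that the highest tone always passes and that every mixture fails by a polynomial margin. We then remove the tones one at a time, and show that the errors add up instead of multiplying.

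### 1.1 Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $e_j$ for the coordinate vectors. A symmetric 4-tensor $M$ is identified with its multilinear form, and dots mark open slots. Its norm $\|M\|$ is the supremum of the form over unit vectors, so $\|M\|\le\|M\|_F\le d^2\|M\|$. The contraction of $M$ with a matrix $Y$ in two slots is $M[Y]$. For $S\subseteq[d]$, $P_S$ is the projection onto the coordinate subspace $\mathbb R^S$. Constants in $O(\cdot)$ are absolute unless stated otherwise. Running times count arithmetic operations and eigendecompositions.

## 2 Main Results

We use the measures of Huang et al. [2015a]. The empirical distribution of a signal $s$ is $\nu^{(s)}$. The quantity $D_4(\nu,\mu)$ is the largest difference between the integrals under $\nu$ and $\mu$ of a monomial of degree at most four. The reconstruction error is
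$$\mathrm{err}(\hat A,A)=\inf_{\pi,\ c\in\mathbb R^d}\ \max_k\|c_k\hat A_{:\pi(k)}-A_{:k}\|,$$
where $\pi$ ranges over permutations.

We replace their product distributions by a different reference class. A **$\Delta$-chord** is a signal $\gamma$ with components $\gamma_j(t)=\sqrt2\cos(\omega_jt+\phi_j)$, arbitrary phases $\phi_j$, and frequencies $\omega_j\in[\Delta,\pi/2-\Delta]$ such that

*a)* $|\omega_j-\omega_k|\ge\Delta$ for $j\ne k$;

*b)* $|\omega_a+\omega_b+\omega_j-\omega_k|\ge\Delta$ for all $a,b,j,k$, not necessarily distinct.

Condition *b)* holds whenever $\max_j\omega_j\le3\min_j\omega_j-\Delta$, and in particular inside an octave. Let $\mu_N$ be the empirical distribution of $\gamma(1),\dots,\gamma(N)$.

**Theorem 2.1.** *There are absolute constants $c,C>0$ and a randomized algorithm with the following property. The algorithm receives $x:[T]\to\mathbb R^d$, a precision $L\in\mathbb N$ and $\delta\in(0,1)$. Suppose that $x=As$ with $A$ nonsingular, and that for some $\Delta$-chord and some $N$,*
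$$\epsilon:=D_4(\nu^{(s)},\mu_N)+\frac1{N\Delta}+2^{-L}\ \le\ c\,\Delta^4d^{-36}. \tag{1}$$
*Then, with probability at least $1-\delta$, its output satisfies*
$$\mathrm{err}(\hat A,A)\le C\|A\|\,d^3\epsilon .$$
*The algorithm uses only the second and fourth moments of $\nu^{(x)}$, and it runs in time $O(d^4T)+\mathrm{Poly}(d,L,\log(1/\delta))$.*

The algorithm is not told $\Delta$, $N$, the frequencies or the phases, and the bound does not involve the condition number of $A$. We have not optimized the exponents in (1).

Two special cases follow, both with $L=\lceil\log_2T\rceil$.

- If $s$ is any rearrangement of $\gamma(1),\dots,\gamma(T)$, take $N=T$. The error is $O(\|A\|d^3/(T\Delta))$ once $T$ exceeds a polynomial in $d$ and $1/\Delta$.
- Suppose the chord is sampled at $T$ independent, unrecorded times, uniform on $[N]$ with $N\ge T/\Delta$. By Hoeffding's inequality, with probability $1-2\delta$ the error is $O(\|A\|d^3\sqrt{\log(2d/\delta)/T})$ once $T$ exceeds a polynomial in $d$, $1/\Delta$ and $\log(1/\delta)$.

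The next result shows that neither independence nor optimization of the kurtosis accounts for this. Kurtosis means the fourth moment divided by the squared variance, and excess kurtosis is that number minus 3.

**Theorem 2.2.** *Let $d\ge5$, $\omega_j=\pi(d+j-1)/(8d)$ and $\phi_j=0$. This is a $\Delta$-chord with $\Delta=\pi/(8d)$. Let $\mu$ be its distribution over $16d$ consecutive instants.*

*(i) Every zero-mean product distribution $\mu'$ has $D_4(\mu,\mu')\ge1/2$.*

*(ii) No source maximizes the absolute excess kurtosis among the projections of $\mu$.*

*(iii) There is a finite signal $s$ with $D_4(\nu^{(s)},\mu)=O(2^{-d/2})$ such that every unit vector $u$ minimizing the kurtosis of $u^\top s$ has $\max_j|u_j|\le2^{-1/2}+O(2^{-d/4})$.*

Theorem 2.1 applies to the signal in (iii) for all large $d$, with $N$ a large multiple of $16d$.

Two limitations should be noted. First, noise is covered only through its effect on $D_4$, so Theorem 2.1 complements the theorem of Huang et al., which allows Gaussian noise of constant size, and does not contain it. Second, we do not know whether condition *b)* can be removed. It excludes, for example, the full harmonic series $1:2:3:\cdots$.

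## 3 A "Peeling" ICA Algorithm

Put $z_j(t)=e^{i(\omega_jt+\phi_j)}$ and $p_u=\sum_ju_jz_j$ for $u\in\mathbb R^d$, so that $u^\top\gamma=\sqrt2\,\mathrm{Re}\,p_u$. Write $\mathbb E_t$ for the average over $t\in[N]$. By condition *b)*, the fourth moment of $u^\top\gamma$ is essentially $\frac32\mathbb E_t|p_u|^4$. Minimizing the kurtosis therefore looks for a constant envelope $|p_u|$. A frequency-modulated mixture can have an almost perfectly constant envelope, which is the reason for Theorem 2.2(iii).

Let $M$ be the fourth moment tensor of the whitened data. For $u$ in a subspace $V$, define the matrix on $V$
$$Q_V(u)=\Big(M(u,u,\cdot,\cdot)-\|u\|^2I-\tfrac12uu^\top\Big)\Big|_{V}.$$
The square of the highest tone oscillates faster than any other product of two tones, and this makes $Q_V$ nearly vanish there. Conversely, if $Q_V(u)\approx0$ then the envelope is nearly constant. Testing $Q_V(u)$ against the vector $(\omega_ju_j)_j$ then shows that the spectrum of $p_u$ has nearly zero variance, so $u$ is close to a single tone.

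This argument uses only squares of quadratic forms, so it also applies to a convex relaxation. A *pseudo-expectation* on $V$ is a linear functional $\tilde{\mathbb E}$ on quartic forms such that $\tilde{\mathbb E}\|u\|^4=1$ and $\tilde{\mathbb E}q^2\ge0$ for every quadratic form $q$. Equivalently, the symmetric tensor $X=\tilde{\mathbb E}u^{\otimes4}$, viewed as a matrix indexed by ordered pairs, is positive semidefinite with trace one.

---

**Algorithm 1** Peeling ICA

**input** $x(1),\dots,x(T)$, $L$, $\delta$.

1. Compute $\Sigma=\frac1T\sum_tx(t)x(t)^\top$ and $M=\frac1T\sum_t(\Sigma^{-1/2}x(t))^{\otimes4}$. Set $V=\mathbb R^d$.
2. For $k=1,\dots,d$, with $P$ the projection onto $V$:
   - **Search.** Find a pseudo-expectation on $V$ that minimizes $\tilde{\mathbb E}\|Q_V(u)\|_F^2$ to within $4^{-L}$. Let $X=\tilde{\mathbb E}u^{\otimes4}$.
   - **Round.** Draw $\lceil\log_2(d/\delta)\rceil$ matrices $G$ on $V$ with independent standard normal entries, and form $X[G]/\|G\|_F$ for each. The *isolation* of an eigenvalue is its distance to the set consisting of zero and the other eigenvalues of the same matrix, counted with multiplicity. Let $u$ be a unit eigenvector whose eigenvalue has the largest isolation over all draws.
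   - **Refine.** Repeat $L+1$ times: replace $u$ by $P(3u-M(u,u,u,\cdot))$, normalized.
   - **Peel.** Set $\hat u_k=u$ and replace $V$ by $V\cap u^\perp$.

**output** $\hat A=\Sigma^{1/2}[\hat u_1,\dots,\hat u_d]$.

---

The search is a semidefinite program. Its feasible set is bounded and, within its affine hull, contains a ball of inverse polynomial radius around the moment tensor of the uniform distribution on the sphere. The ellipsoid method therefore solves it in polynomial time [Grötschel et al., 1988].

### 3.1 Related Works

The closest work is that of Huang et al. [2015a,b], whose framework we use. Kirimoto et al. [2011] and Forootan and Kusche [2013] study fourth-order ICA of sinusoids. To our knowledge, no earlier work gives a polynomial-time, perturbation-stable guarantee that holds across additive relations among the frequencies.

The link between kurtosis and constant envelopes is classical. The algebraic constant modulus algorithm [van der Veen and Paulraj, 1996] needs the products $z_j\bar z_k$, $j\ne k$, to be linearly independent, which fails as soon as two frequency differences agree. Second-order methods [Belouchrani et al., 1997] and the robustness theory of Schell [2023] use the order of the samples.

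The sharp statistical guarantees of Auddy and Yuan [2023] assume independent sources. Robust tensor decomposition [Ma et al., 2016, Schramm and Steurer, 2017] tolerates a cumulant tensor within a small constant of a diagonal one in spectral norm. For the chord of Theorem 2.2 that distance is at least of order $d$. Ribot et al. [2025] prove *generic* identifiability under pairwise mean independence. Chords satisfy the corresponding fourth-order condition in the limit, but a generic statement does not cover this special family.

Pseudo-expectations and rounding by a random contraction come from Barak et al. [2015] and Ma et al. [2016]. The refinement is the FastICA step [Hyvärinen, 1999], and deflation is due to Delfosse and Loubaton [1995]. Identity (5) below is related to the classical splitting of bandwidth into amplitude and frequency contributions [Cohen, 1995]. What is new is its use as a certificate for single tones, and the bound on error accumulation.

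## 4 Proofs

In Sections 4.1–4.4 we assume (1) with $c$ sufficiently small.

### 4.1 The moments of a chord

Summing a geometric series gives
$$|\mathbb E_te^{i(\nu t+\phi)}|\le\frac1{N|\sin(\nu/2)|}. \tag{2}$$
This is $O(\epsilon)$ when $\nu$ is at least $\Delta$ away from $2\pi\mathbb Z$. In particular, $\mathbb E_t|p_u|^2=u^\top(I+\Gamma)u$ for a real symmetric $\Gamma$ with $\|\Gamma\|_F=O(d\epsilon)$.

Define the symmetric tensor
$$M_0(a,b,v,w)=\tfrac12\mathrm{Re}\,\mathbb E_t\big[p_ap_b\bar p_v\bar p_w+p_ap_v\bar p_b\bar p_w+p_ap_w\bar p_b\bar p_v\big].$$
Its entries are at most $3/2$ in absolute value. Since $|p_a|\le\sqrt d\|a\|$, we have $\|M_0\|\le\frac32d\,\|I+\Gamma\|\le2d$. Also,
$$M_0(u,u,v,v)=\mathbb E_t|p_u|^2|p_v|^2+\tfrac12\mathrm{Re}\,\mathbb E_t(p_u\bar p_v)^2. \tag{3}$$

**Lemma 4.1.** *After an orthogonal change of coordinates, $\|M-M_0\|\le\xi:=C_1d^2\epsilon$ for an absolute constant $C_1\ge1$. If, in these coordinates, the $\hat u_k$ are within $\theta$ of distinct coordinate vectors up to sign, then $\mathrm{err}(\hat A,A)=O(\|A\|(\theta+d\epsilon))$.*

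*Proof.* Expand a fourth moment of $\gamma$ into 16 averages of exponentials. The six with two conjugated factors give the entry of $M_0$. The other ten are $O(\epsilon)$ by (2), condition *b)* and the range of the frequencies. So the fourth moment tensor of $s$ differs from $M_0$ by $O(\epsilon)$ in each entry, and by $O(d^2\epsilon)$ in norm.

In the same way, the second moment matrix $\Sigma_s$ of $s$ satisfies $\|\Sigma_s^{\pm1/2}-I\|=O(d\epsilon)$. The matrix $U=\Sigma^{-1/2}A\Sigma_s^{1/2}$ is orthogonal, and the whitened data are $U\Sigma_s^{-1/2}s$. Use the columns of $U$ as coordinates. Applying $\Sigma_s^{-1/2}$ in the four slots changes the tensor by $O(d\epsilon\cdot d)$, which proves the first claim. The second follows from $\Sigma^{1/2}U=A\Sigma_s^{1/2}$. ∎

The algorithm commutes with orthogonal changes of coordinates, so we use these coordinates from now on.

Define the symmetric matrix $R_j$ by $(R_j)_{ab}=\mathrm{Re}\,\mathbb E_tz_j^2\bar z_a\bar z_b$. From (3), $|z_j|=1$ and the Cauchy–Schwarz inequality,
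$$M_0(e_j,e_j,\cdot,\cdot)=I+\Gamma+\tfrac12R_j,\qquad R_je_j=e_j+\Gamma e_j,\qquad\|R_j\|\le1+O(d\epsilon). \tag{4}$$

For $S\subseteq[d]$, let $Q^0_S$ be defined like $Q_V$, with $M_0$ in place of $M$ and $V=\mathbb R^S$. For $j\in S$,
$$Q_S^0(e_j)=\big(\Gamma+\tfrac12(R_j-e_je_j^\top)\big)\big|_{\mathbb R^S}.$$
If $\omega_j$ is the highest frequency in $S$, then $2\omega_j-\omega_a-\omega_b\in[\Delta,\pi]$ for all $a,b\in S$ except $a=b=j$. Hence **the highest tone of $S$ satisfies $\|Q_S^0(e_j)\|_F=O(d\epsilon)$.**

### 4.2 Only single tones pass the test

We use three consequences of $X$ being positive semidefinite with trace one.

- The Cauchy–Schwarz inequality holds for $\tilde{\mathbb E}$ on vectors of quadratic forms.
- $\tilde{\mathbb E}(u^\top Bu)^2\le\|B\|_F^2$. More generally, $\tilde{\mathbb E}\|\mathcal B(uu^\top)\|_F^2\le\|\mathcal B\|^2$ for a linear map $\mathcal B$ on matrices.
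- $\|X\|_F\le1$.

**Lemma 4.2.** *Let $\tilde{\mathbb E}$ be a pseudo-expectation on $\mathbb R^S$ with $\tilde{\mathbb E}\|Q_S^0(u)\|_F^2\le\sigma^2$, where $d\epsilon\le\sigma\le1$. Then*
$$m:=\sum_{j\ne k}\tilde{\mathbb E}\,u_j^2u_k^2=O\big(d\sqrt\sigma/\Delta^2\big).$$

*Proof.* Write $Q=Q^0_S(u)$ and $p=p_u$. Let $\rho(t)=|p(t)|^2-\|u\|^2$, regarded as a function of a real variable $t$. For each $t$ it is a quadratic form in $u$.

*The envelope is flat.* By (3), $u^\top Qu=\frac32(\mathbb E_t|p|^4-\|u\|^4)$. Therefore
$$\mathbb E_t\rho^2=\tfrac23u^\top Qu-2\|u\|^2\,u^\top\Gamma u .$$
By Cauchy–Schwarz, $\tilde{\mathbb E}\,\mathbb E_t\rho^2=O(\sigma)$. Consequently, if $f(t)$ is for each $t$ a quadratic form in $u$ with coefficients $O(1)$, then
$$|\tilde{\mathbb E}\,\mathbb E_t\rho f|=O(d\sqrt\sigma). \tag{$*$}$$

*Its derivative is small.* We have $(\rho')^2=\frac12(\rho^2)''-\rho\rho''$, and $(*)$ applies to $f=\rho''$. The coefficients of the quartic form $\mathbb E_t(\rho^2)''$ have the form $-\nu^2\,\mathbb E_te^{i(\nu t+\phi)}$ with $|\nu|\le\pi$. By (2), each is $O(1/N)$, however small $\nu$ may be. Since $\|X\|_F\le1$,
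$$\tilde{\mathbb E}\,\mathbb E_t(\rho')^2=O(d\sqrt\sigma+d^2/N)=O(d\sqrt\sigma).$$

*The spectrum is concentrated.* Let $v_j=\omega_ju_j$ and $q=p_v=-ip'$. Then $\rho'=2\,\mathrm{Im}(p\bar q)$, so
$$\mathrm{Re}(p\bar q)^2=|p|^2|q|^2-\tfrac12(\rho')^2 .$$
Substitute this into (3), and use $|p|^2=\|u\|^2+\rho$ and $\mathbb E_t|q|^2=\|v\|^2+v^\top\Gamma v$. This gives
$$\tfrac12\big(\|u\|^2\|v\|^2-(u^\top v)^2\big)=v^\top Qv-\tfrac32\mathbb E_t\rho|q|^2+\tfrac14\mathbb E_t(\rho')^2-\tfrac32\|u\|^2\,v^\top\Gamma v. \tag{5}$$
The left side equals $\frac14\sum_{j,k}(\omega_j-\omega_k)^2u_j^2u_k^2$, so its pseudo-expectation is at least $\Delta^2m/4$. The four terms on the right have pseudo-expectations $O(\sigma)$, $O(d\sqrt\sigma)$, $O(d\sqrt\sigma)$ and $O(d\epsilon)$, respectively. ∎

### 4.3 Finding one tone

At each stage we compare the current subspace $V$, whose projection is $P$, with the set $S$ of tones not yet found. Here $|S|=\dim V$. Put $F=[d]\setminus S$ and
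$$\Phi^2=\operatorname{tr}(P_FP)=\operatorname{tr}(P_S(I-P)).$$
This is the sum of the squared sines of the principal angles between $V$ and $\mathbb R^S$. In particular, $\|P-P_S\|\le\Phi$.

**Lemma 4.3.** *Fix $B>0$, and suppose that $\Phi\le Bd\xi$ and that $c$ is small enough in terms of $B$. With probability at least $1-\delta/d$, the vector $u$ produced by the rounding step satisfies, for some $j\in S$ and some sign,*
$$\|u\mp e_j\|\le\tau,\qquad\|P_SR_jP_S-e_je_j^\top\|\le\tau,\qquad\text{where }\tau=C_B\,d^7\epsilon^{1/4}/\Delta$$
*and $C_B\ge1$ depends only on $B$.*

*Proof.* Constants in this proof may depend on $B$. Matching principal vectors gives an isometry $J:\mathbb R^S\to V$ with $\|Jy-y\|\le2\Phi\|y\|$. Use $J$ to identify $V$ with $\mathbb R^S$. The restriction of $M$ then differs from that of $M_0$ by $O(\xi+d\Phi)=O(d^4\epsilon)$ in norm, and hence by $O(d^6\epsilon)$ in Frobenius norm. So $Q_V$ and $Q^0_S$, as linear maps of $uu^\top$, differ by $O(d^6\epsilon)$.

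The point mass at the highest tone of $S$ is feasible for the search. Thus the computed solution satisfies the hypothesis of Lemma 4.2 with $\sigma$ a constant multiple of $d^6\epsilon$. It follows that $m=O(d^4\epsilon^{1/2}/\Delta^2)$, and we may assume $m\le1/2$.

*The solution is nearly diagonal.* Let $w_j=X_{jjjj}\ge0$, so that $\sum_jw_j=1-m$. View $X$ as a matrix.

- Its principal block on the pairs $(j,k)$ with $j\ne k$ has trace $m$.
- Each of the two adjacent blocks has squared Frobenius norm at most $m$, by positive semidefiniteness.
- The entries $X_{jj,kk}$ with $j\neq k$ are nonnegative and sum to $m$.

Therefore
$$\beta:=\Big\|X-\sum_jw_je_j^{\otimes4}\Big\|_F\le2\sqrt m=O(d^2\epsilon^{1/4}/\Delta).$$

*Rounding.* Each matrix $X[G]/\|G\|_F$ is within $\beta$ of the diagonal matrix with entries $w_jG_{jj}/\|G\|_F$. Some index $k$ has $w_k\ge1/(2d)$. Conditionally on the other diagonal entries of $G$, the probability that $w_kG_{kk}$ lies within $1/(8d^2)$ of zero or of another $w_jG_{jj}$ is at most $1/4$. Also, $\|G\|_F\le2d$ with probability at least $3/4$.

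So each draw has, with probability at least $1/2$, an eigenvalue with isolation at least $1/(16d^3)-2\beta\ge1/(20d^3)$. With probability at least $1-\delta/d$, the selected eigenvalue $\lambda$ is isolated at least this well.

By Weyl's inequality, one diagonal entry, say the $j$th, is within $\beta$ of $\lambda$. Its absolute value is at least $1/(40d^3)$, and all other entries are at least $1/(40d^3)$ from $\lambda$. Hence $w_j\ge1/(40d^3)$, and the eigenvector is within $O(d^3\beta)$ of $\pm e_j$. Undoing the identification adds at most $2\Phi$.

*The selected tone passes the test.* By Cauchy–Schwarz, $\|\tilde{\mathbb E}[u_j^2Q_S^0(u)]\|_F\le\sigma$. The linear map $uu^\top\mapsto Q_S^0(u)$ has norm $O(d^2)$, so this matrix is within $O(d^2\beta)$ of $w_jQ^0_S(e_j)$. Thus
$$\|Q_S^0(e_j)\|_F=O\big(d^3(\sigma+d^2\beta)\big)=O(d^7\epsilon^{1/4}/\Delta).$$
The formula for $Q^0_S(e_j)$ in Section 4.1 now gives the second inequality. ∎

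### 4.4 The errors add up

Lemma 4.3 loses a fourth root and a polynomial factor, which we cannot afford $d$ times. The refinement removes both losses. The key is the bound $\|R_j\|\le1+O(d\epsilon)$ in (4): error inherited from earlier stages is passed on, but is not amplified to first order.

**Lemma 4.4.** *There are absolute constants $c_0,C_2>0$ with the following property. Suppose that the two inequalities of Lemma 4.3 hold with $d\tau\le c_0$ and $\Phi+\xi\le c_0\tau$. Then the refined vector is within $O(\Phi+\xi)$ of $\pm e_j$. Moreover, the distance $\Phi'$ between the next subspace and $\mathbb R^{S\setminus\{j\}}$ satisfies*
$$\Phi'\le\Phi+C_2(\xi+d\tau\Phi).$$

*Proof.* The update is odd in $u$, so we may take the plus sign. Write $e=e_j$, $R=R_j$ and $S'=S\setminus\{j\}$. Let $r=\|(I-P)e\|$, so that $r\le\Phi$.

Consider a unit vector $u=e+h\in V$ with $\|h\|\le\tau$. By Lemma 4.1, (4) and $\|M_0\|\le2d$,
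$$M(u,u,u,\cdot)=\tfrac32e+3h+\tfrac32Rh+O(\xi+d\|h\|^2).$$
The next iterate is therefore $u^+=y/\|y\|$, where
$$y=\tfrac23P\big(3u-M(u,u,u,\cdot)\big)=P(e-Rh)+O(\xi+d\tau\|h\|).$$
In particular, $y=e+O(\tau)$.

We estimate the component of $y$ in $\mathbb R^{S'}$. Since $u=Pu$ and $P_Fe=0$,
$$P_Fh=-P_F(I-P)e+P_FPh,\qquad\text{so}\qquad\|P_Fh\|\le r+\Phi\|h\|.$$
Next, $\|P_{S'}Pe\|=\|P_{S'}(I-P)^2e\|\le\Phi^2$, and $P_{S'}PRh=P_{S'}Rh+O(\Phi\|h\|)$. Finally, the second inequality of Lemma 4.3 and (4) give
$$\|P_{S'}Rh\|\le\|P_{S'}RP_Sh\|+\|R\|\,\|P_Fh\|\le\tau\|h\|+(1+O(d\epsilon))(r+\Phi\|h\|).$$
Combining these bounds and dividing by $\|y\|=1+O(\tau)$,
$$\|P_{S'}u^+\|\le r+O(\xi+\tau\Phi+d\tau\|h\|). \tag{6}$$

We also have $\|P_Fu^+\|\le\Phi$ and $e^\top u^+>0$. For small $c_0$ it follows that
$$\|u^+-e\|\le\tfrac12\|h\|+O(\Phi+\xi)\le\tau .$$
The estimates can thus be iterated. After $L$ steps, $\|h\|\le2^{-L}+O(\Phi+\xi)=O(\Phi+\xi)$. After one more step, (6) shows that the final vector $\hat u$ satisfies $\|P_{S'}\hat u\|\le r+\zeta$, where $\zeta=C_2(\xi+d\tau\Phi)$.

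The next projection is $P-\hat u\hat u^\top$. Hence
$$\Phi'^2=\operatorname{tr}\big((P_F+ee^\top)(P-\hat u\hat u^\top)\big)=\Phi^2-r^2+\|P_{S'}\hat u\|^2\le\Phi^2+2r\zeta+\zeta^2\le(\Phi+\zeta)^2.\qquad∎$$

*Proof of Theorem 2.1.* Take $B=2C_2$ in Lemma 4.3. By (1), $\tau\le C_Bc^{1/4}d^{-2}$. Choose $c$ so small that Lemma 4.3 applies, that $(1+C_2d\tau)^d\le2$, and that the hypotheses of Lemma 4.4 hold whenever $\Phi\le Bd\xi$.

Initially $\Phi=0$. If the first $k$ rounding steps succeed, induction with Lemmas 4.3 and 4.4 gives
$$\Phi\le(1+C_2d\tau)^k\,C_2k\xi\le Bd\xi$$
after stage $k$. So with probability at least $1-\delta$ all $d$ stages succeed. The vectors $\hat u_k$ are then within $O(d\xi)=O(d^3\epsilon)$ of distinct coordinate vectors, up to sign. Lemma 4.1 gives the error bound.

Step 1 of the algorithm takes $O(d^4T)$ operations, and the remaining steps do not depend on $T$. ∎

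### 4.5 Proof of Theorem 2.2

The frequencies lie in $[\pi/8,\pi/4)$, so they form a chord with the stated $\Delta$. Averages over $16d$ instants are exact. The covariance is $I$, and the kurtosis in a unit direction $u$ is
$$\kappa(u)=\frac32\int\Big|\sum_ju_jz^{j-1}\Big|^4\ \ge\ \frac32,$$
where the integral is over the uniform probability measure on the unit circle.

(i) The relation $\omega_1+\omega_4=\omega_2+\omega_3$ gives $\mathbb E_t\gamma_1\gamma_2\gamma_3\gamma_4=1/2$. Under $\mu'$ this moment is zero.

(ii) Each source has absolute excess kurtosis $3/2$. For $u=(1,\dots,1)/\sqrt d$, counting the $(2d^3+d)/3$ solutions of $a+b=j+k$ in $[d]$ gives $\kappa(u)=d+1/(2d)$. This exceeds $3+3/2$.

(iii) The Blaschke factor
$$\frac{2^{-1/2}-z}{1-2^{-1/2}z}=2^{-1/2}-\sum_{k\ge1}2^{-(k+1)/2}z^k$$
has modulus one on the circle. Let $a$ be the vector of its first $d$ coefficients, normalized. Then $\max_j|a_j|=2^{-1/2}+O(2^{-d})$. The corresponding polynomial has modulus $1+O(2^{-d/2})$ and mean square one, so $\kappa(a)=\frac32+O(2^{-d})$.

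Let $g$ be independent of $\gamma$, with independent coordinates taking the values $0,\sqrt3,-\sqrt3$ with probabilities $\frac23,\frac16,\frac16$. Its moments up to order four are Gaussian. Put
$$s=\gamma+\theta(I-aa^\top)g,\qquad\theta^2=2^{-d/2}.$$
This law is the empirical distribution of a signal of length $16d\cdot6^d$. Since $g$ is centered, $D_4(\nu^{(s)},\mu)=O(\theta^2)$.

For a unit vector $u$, put $\eta=1-(u^\top a)^2$. The kurtosis of $u^\top s$ is
$$3-\frac{3-\kappa(u)}{(1+\theta^2\eta)^2}\ \ge\ 3-\frac{3/2}{(1+\theta^2\eta)^2}\ \ge\ \frac32+\frac98\theta^2\eta .$$
At $u=a$ it equals $\frac32+O(2^{-d})$. Every minimizer therefore has $\eta=O(2^{-d/2})$, and so lies within $O(2^{-d/4})$ of $\pm a$. ∎
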